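# A Maximum-Principle Proof of the General Approximate Alternating Simulation Theorem for Continuous-time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. (2026) showed that a linear interface enforces a general approximate alternating simulation relation (ε-gAAS relation) between two continuous-time linear systems. They assume output matching, a Lyapunov inequality, compatible initial states, and continuous abstract inputs that respect a mismatch bound and an input bound. This paper gives a shorter proof, with the same constants, by examining only an instant at which the tracking error is largest. The simulation function is never differentiated, and no comparison lemma is used. The same argument gives a transient estimate for abstract inputs with finitely many jumps in each bounded interval.

**Keywords:** Hierarchical control, simulation relation, maximum principle

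## 1. Introduction

In hierarchical control, a controller is designed for a simple *abstract system* $\hat\Sigma$, and an interface converts its commands into inputs for the *concrete system* $\Sigma$. The design is sound if the two outputs remain close. Proving this usually comes down to showing that a tracking error never leaves an ellipsoid.

For linear systems, Girard and Pappas (2009) used a weighted norm of the error $x-P\hat x$ as a simulation function, and Smith et al. (2020) allowed a residual in the matching equations. Errors that also depend on the abstract input are treated by Schweidel et al. (2022). Zhong et al. (2024) introduced the ε-gAAS relation, which relates the two states together with the abstract input. Huang et al. (2026) carried this notion to continuous time. Their main result, Theorem 4.2, constructs such a relation from the error $x-P\hat x-S\hat u$.

Their proof, the only earlier one known to us, differentiates the square root of a quadratic form, bounds the resulting quotient, and solves a differential inequality by the comparison lemma. Related invariance results are proved in other ways. Girard and Pappas (2009) integrate the derivative of the simulation function over an excursion from its sublevel set; see also Kurtz et al. (2020, Theorem 4). The invariant-ellipsoid method differentiates the quadratic form and introduces a scalar multiplier (Boyd et al., 1994, Section 6.1.3).

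The contributions of this paper are (i) a proof of the theorem of Huang et al. in which invariance follows from one chain of inequalities at one instant, and (ii) a version of that argument for inputs with locally finitely many jumps.

Relative to the proofs above, the derivative of the simulation function, its integration, and the multiplier all disappear. The closest argument is the boundary-crossing proof of Schweidel et al. (2022, Theorem 1), in the tradition of Nagumo (1942). It also works at one instant, but it needs a derivative along the trajectory at that instant and a strict inequality on the boundary. Working at a maximum with backward differences needs neither, so corners of the input and the case $\varepsilon=0$ require no separate treatment. Arguing at a maximum is a classical device, and only its use for this theorem is claimed here. The construction, the closed-loop algebra, and the output and input estimates are those of Huang et al.

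Section 2 fixes the setting, and Section 3 recalls the relation. Section 4 contains the proofs, Section 5 works through an example, and Section 6 concludes.

## 2. Preliminary and problem formulation

### 2.1 Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, and $\mathcal B_m(b)=\{u\in\mathbb R^m:\|u\|\le b\}$. For $M=M^{\mathsf T}\succ0$, with least eigenvalue $\lambda_{\min}(M)$, put
$$\langle v,w\rangle=v^{\mathsf T}Mw,\qquad |v|=\sqrt{\langle v,v\rangle}=\|M^{1/2}v\|.$$
For a signal $\hat u$ on $[t_0,\infty)$ and $t>t_0$, we write
$$\|\dot{\hat u}(t)\|:=\liminf_{s\uparrow t}\frac{\|\hat u(t)-\hat u(s)\|}{t-s}\in[0,\infty]. \tag{2.1}$$
This is always defined, and it equals the norm of the derivative wherever the derivative exists. We use the convention $0\cdot\infty=0$.

### 2.2 Preliminary

The concrete and abstract systems are
$$\Sigma:\ \dot x=Ax+Bu,\quad y=Cx,\qquad\qquad \hat\Sigma:\ \dot{\hat x}=\hat A\hat x+\hat B\hat u,\quad \hat y=\hat C\hat x. \tag{2.2}$$
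They have state sets $X\subseteq\mathbb R^n$ and $\hat X\subseteq\mathbb R^{n_r}$, initial sets $X_0\subseteq X$ and $\hat X_0\subseteq\hat X$, and input sets $U\subseteq\mathbb R^m$ and $\hat U\subseteq\mathbb R^{m_r}$. Both outputs lie in $\mathbb R^p$.

A *trajectory* of $\Sigma$ is a pair $(x,u):[t_0,\infty)\to X\times U$ that satisfies (2.2) almost everywhere, with $x$ locally absolutely continuous and $u$ measurable. Trajectories of $\hat\Sigma$ are defined in the same way.

### 2.3 Motivation and problem formulation

**Example 1** (Huang et al., 2026). Let $\Sigma$ be the double integrator $\dot x_1=x_2$, $\dot x_2=u$, $y=x_1$, and let $\hat\Sigma$ be $\dot{\hat x}=\hat u$, $\hat y=\hat x$. The natural tracking error is $e=[x_1-\hat x;\ x_2-\hat u]$. A proof based on
$$\frac{d}{dt}|e|=\frac{\langle e,\dot e\rangle}{|e|}$$
has two exceptional cases. The quotient is undefined whenever tracking is exact. Moreover, for the ramp $\hat u(t)=\min\{0.02t,1\}$ and a continuous $u$, the derivative $\dot e$ does not exist at $t=50$.

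Both cases can be handled by further standard arguments. The problem addressed here is to bound $|e|$ by an argument in which they do not arise.

## 3. General approximate alternating simulation relation

The following notions are those of Huang et al. (2026), written for the deterministic systems (2.2). Fix $\varepsilon\ge0$.

**Definition 3.1.** A set $\mathcal R_g\subseteq X\times\hat X\times\hat U$ is an *ε-gAAS relation* from $\hat\Sigma$ to $\Sigma$ if it has the following properties.

1. Each $\hat x_0\in\hat X_0$ admits $x_0\in X_0$ and $\hat u_0\in\hat U$ with $(x_0,\hat x_0,\hat u_0)\in\mathcal R_g$.
2. Each $(x,\hat x,\hat u)\in\mathcal R_g$ satisfies $\|Cx-\hat C\hat x\|\le\varepsilon$.
3. Each $(x_0,\hat x_0,\hat u_0)\in\mathcal R_g$ admits a trajectory $(\hat x,\hat u)$ starting at $(\hat x_0,\hat u_0)$ and an input $u:[t_0,\infty)\to U$ such that every trajectory $(x,u)$ with $x(t_0)=x_0$ satisfies $(x(t),\hat x(t),\hat u(t))\in\mathcal R_g$ for all $t\ge t_0$.

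**Definition 3.2.** A map $V:X\times\hat X\times\hat U\to\mathbb R_{\ge0}$ is a *simulation function* if $V^2$ is continuously differentiable and $\{V\le\varepsilon\}$ is an ε-gAAS relation.

Huang et al. ask that $V$ itself be continuously differentiable. Their function (4.1) is not differentiable at its zeros, so their theorem needs an adjustment such as the one made here. Nothing is lost: $V^2/\varepsilon$, or $V^2$ if $\varepsilon=0$, has the same ε-sublevel set and meets their smoothness requirement literally.

## 4. Hierarchical control for continuous-time linear systems under ε-gAAS relation

Given matrices $P,S,M,K,Q,R$ of compatible sizes, define
$$e=x-P\hat x-S\hat u,\qquad V_g=|e|,\qquad u_g=Ke+Q\hat x+R\hat u, \tag{4.1}$$
and let $\mathcal V_g=\{(x,\hat x,\hat u)\in X\times\hat X\times\hat U: V_g\le\varepsilon\}$. The mismatch between the models is measured by
$$D_1=AP-P\hat A+BQ,\qquad D_2=AS+BR-P\hat B,$$
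$$\bar r_1=\|M^{1/2}D_1\|,\qquad \bar r_2=\|M^{1/2}D_2\|,\qquad \bar r_3=\|M^{1/2}S\|.$$

**Assumption 4.1.** The matrices and the constants $a_1,b>0$ and $\bar r_{\max}\ge0$ satisfy
$$CP=\hat C,\qquad CS=0,\qquad M=M^{\mathsf T}\succ0,\qquad C^{\mathsf T}C\preceq M, \tag{4.2}$$
$$(A+BK)^{\mathsf T}M+M(A+BK)\preceq-a_1M, \tag{4.3}$$
$$2\bar r_{\max}/a_1\le\varepsilon,\qquad \mathcal B_m(b)\subseteq U. \tag{4.4}$$

A trajectory $(\hat x,\hat u)$ of $\hat\Sigma$ is called *admissible* if $\hat u$ is continuous and
$$\bar r_1\|\hat x(t)\|+\bar r_2\|\hat u(t)\|+\bar r_3\|\dot{\hat u}(t)\|\le\bar r_{\max}\qquad(t>t_0), \tag{4.5}$$
$$\|K\|\frac{\varepsilon}{\sqrt{\lambda_{\min}(M)}}+\|Q\hat x(t)\|+\|R\hat u(t)\|\le b\qquad(t\ge t_0). \tag{4.6}$$

These are the conditions that Huang et al. impose on the abstract motion. A locally absolutely continuous input that satisfies (4.5) only almost everywhere is also covered. Indeed, for such an input
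$$\bar r_3\|\hat u(t)-\hat u(s)\|\le\int_s^t\big(\bar r_{\max}-\bar r_1\|\hat x\|-\bar r_2\|\hat u\|\big).$$
The integrand is continuous, so dividing by $t-s$ and letting $s\uparrow t$ gives (4.5) at every $t>t_0$.

**Theorem 4.2** (Huang et al., 2026). *Let Assumption 4.1 hold.*

*(a) Along every admissible trajectory of $\hat\Sigma$, if $V_g\le\varepsilon$ at $t_0$, then the interface $u=u_g$ keeps $V_g\le\varepsilon$ and $u\in U$ for all $t\ge t_0$.*

*(b) Suppose that each $\hat x_0\in\hat X_0$ occurs in some $(x_0,\hat x_0,\hat u_0)\in\mathcal V_g$ with $x_0\in X_0$. Suppose also that, for each $(x_0,\hat x_0,\hat u_0)\in\mathcal V_g$, an admissible trajectory starts at $(\hat x_0,\hat u_0)$. Then $\mathcal V_g$ is an ε-gAAS relation enforced by $u_g$, and $V_g$ is a simulation function.*

**Proof.** (a) The closed loop is linear with continuous forcing, so it has a unique $C^1$ solution $x:[t_0,\infty)\to\mathbb R^n$. Thus $z:=x-P\hat x$ is $C^1$ and $e=z-S\hat u$ is continuous. Substituting (4.1) into (2.2) gives
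$$\dot z=(A+BK)e+D_1\hat x+D_2\hat u. \tag{4.7}$$

Fix $T>t_0$, and let $|e|$ attain its maximum $\rho$ over $[t_0,T]$ at $\tau$. Suppose that $\rho>\varepsilon$, so that $\tau>t_0$. For $t_0\le s<\tau$, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
0\le\rho\,\big(\rho-|e(s)|\big)&\le\langle e(\tau),\,e(\tau)-e(s)\rangle\\
&\le\langle e(\tau),\,z(\tau)-z(s)\rangle+\rho\,\bar r_3\|\hat u(\tau)-\hat u(s)\|.
\end{aligned}\tag{4.8}
$$
Divide by $\tau-s$ and take the lower limit as $s\uparrow\tau$. By (4.7), (4.3) and (4.5),
$$0\le\langle e(\tau),\dot z(\tau)\rangle+\rho\,\bar r_3\|\dot{\hat u}(\tau)\|\le-\frac{a_1}{2}\rho^2+\rho\,\bar r_{\max}. \tag{4.9}$$
Hence $\rho\le2\bar r_{\max}/a_1\le\varepsilon$, a contradiction. Since $T$ was arbitrary, $|e|\le\varepsilon$ at all times. It follows that $\|e\|\le\varepsilon/\sqrt{\lambda_{\min}(M)}$, so (4.6) gives $\|u_g\|\le b$ and therefore $u_g\in U$.

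(b) Property 1 of Definition 3.1 is a hypothesis. Property 2 holds because (4.2) gives $\|Cx-\hat C\hat x\|=\|Ce\|\le|e|$. Property 3 follows from (a), since $x_0$ and the signal $u$ determine the concrete state uniquely. Finally, $V_g^2$ is a polynomial. ∎

The theorem is now proved. The next result shows that the same argument also gives a transient estimate, even when the input jumps. The jumps themselves are handled by the triangle inequality, as in Kurtz et al. (2020) and Huang et al. (2026).

**Corollary 4.3.** *Let Assumption 4.1 hold, and let $(\hat x,\hat u)$ be a trajectory of $\hat\Sigma$. Suppose that $\hat u$ is right-continuous and that its only discontinuities are jumps $\hat\delta(\sigma)=\hat u(\sigma)-\hat u(\sigma^-)$, finitely many in each bounded interval. Assume (4.5) away from the jump times and (4.6) at all times. Apply $u=u_g$, and define a right-continuous function $\omega$ by*
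$$\omega(t_0)=|e(t_0)|,\qquad \dot\omega=\bar r_{\max}-\frac{a_1}{2}\omega\ \text{ between jumps},\qquad \omega(\sigma)=\omega(\sigma^-)+|S\hat\delta(\sigma)|.$$
*Then $V_g\le\omega$ at all times. If $\omega\le\varepsilon$ at $t_0$ and at every jump time, then $V_g\le\varepsilon$ and $u\in U$ for all $t\ge t_0$.*

**Proof.** At a jump, $e(\sigma)=e(\sigma^-)-S\hat\delta(\sigma)$, so the inequality $|e|\le\omega$ is preserved. By induction over the jumps, it suffices to prove it on an interval $[\sigma,T]$ such that $|e(\sigma)|\le\omega(\sigma)$ and $(\sigma,T]$ contains no jump.

Suppose that $|e|-\omega$ has a positive maximum over this interval at $\tau$. Then $\tau>\sigma$ and $\rho:=|e(\tau)|>\omega(\tau)\ge0$. For $\sigma\le s<\tau$, maximality gives $\omega(\tau)-\omega(s)\le\rho-|e(s)|$. Thus (4.8) holds with $\rho\,(\omega(\tau)-\omega(s))$ in place of $0$, and (4.9) becomes
$$\rho\,\dot\omega(\tau)\le\rho\Big(\bar r_{\max}-\frac{a_1}{2}\rho\Big).$$
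This says that $\rho\le\omega(\tau)$, a contradiction.

Between jumps, $\omega$ moves monotonically towards $2\bar r_{\max}/a_1\le\varepsilon$. The last hypothesis therefore gives $\omega\le\varepsilon$ throughout, and $u\in U$ follows as in Theorem 4.2. ∎

**Remark 4.4.** Huang et al. also require (4.3) to be strict and $Q,R,S$ to minimize $\bar r_1$ and $\bar r_2$. Neither requirement is used above, and for minimizing matrices our constants equal theirs. They state their conditions on $\hat u$ without a quantifier and use them from every initial triple in $\mathcal V_g$; part (b) writes that quantifier out. As in their paper, trajectories take values in $X$ by definition, and no invariance of $X$ is asserted. With no jumps and $t_0=0$, Corollary 4.3 is their exponential estimate (4.18).

## 5. Case study

Return to Example 1, with $t_0=0$, $X=X_0=\mathbb R^2$, $\hat X=\hat X_0=\hat U=\mathbb R$, $U=[-1,1]$ and $\varepsilon=1/2$. Choose
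$$P=\begin{bmatrix}1\\0\end{bmatrix},\quad S=\begin{bmatrix}0\\1\end{bmatrix},\quad M=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad K=\begin{bmatrix}-1&-1\end{bmatrix},\quad Q=R=0.$$
Then (4.2) holds, and the left side of (4.3) equals $-M$. Also $\bar r_1=\bar r_2=0$, $\bar r_3=\sqrt2$ and $\lambda_{\min}(M)=1$.

Take $a_1=1$, $\bar r_{\max}=1/4$ and $b=1/\sqrt2$. Every abstract input with Lipschitz constant at most $1/(4\sqrt2)$ gives an admissible trajectory. This includes all constant inputs, so Theorem 4.2(b) shows that $\mathcal V_g$ is a $0.5$-gAAS relation. It also includes the ramp of Example 1, to which part (a) applies directly, even from $e(0)=0$.

The same system explains why $\omega$ in Corollary 4.3 accumulates earlier jumps, unlike the bound in Huang et al. (2026, Corollary 4.3). Take $a_1=1/2$, $\bar r_{\max}=0$ and $e(0)=0$. Let $\hat u$ be piecewise constant, with jumps $\hat\delta=\varepsilon/\sqrt2$ at times $1$ and $1+h$. Their jump condition reduces to $|S\hat\delta|\le\varepsilon$ and holds at both times. However,
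$$|e(1+h)|=\big|\big(I+\exp(h(A+BK))\big)S\hat\delta\big|\longrightarrow2\varepsilon\qquad(h\downarrow0).$$
So that condition does not by itself keep $V_g\le\varepsilon$ under repeated jumps. This does not affect their Theorem 4.2.

## 6. Conclusion

Under Assumption 4.1 and along admissible abstract trajectories, the tracking error cannot reach a running maximum above $2\bar r_{\max}/a_1$ after the initial time. This observation proves the ε-gAAS theorem for continuous-time linear systems without differentiating the simulation function or invoking a comparison lemma. Applied to the gap between the error and a scalar envelope, it also covers transients and locally finitely many input jumps.
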